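# Wait-Free Atomic Batches from Batch-Parallel Retroactive Data Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

A batch-parallel data structure processes one batch at a time and relies on its workers to finish. We study the setting in which $p$ asynchronous processes submit batches concurrently and may crash. Each batch must take effect atomically, at a cost nearly proportional to its own size.

We present a deterministic wait-free construction from single-word compare-and-swap. It applies to every deterministic object that has a persistent, worst-case, batch-parallel *retroactive* structure, that is, one in which recent operations can be inserted and deleted in parallel and their responses looked up. If this structure has polylogarithmic costs, then an atomic batch of $m$ operations returns all its responses in $m$ times polylogarithmically many steps, under every schedule. A snapshot takes $O(1)$ steps. The operations need not commute. We apply the construction to batches that mix operations on a B⁺-tree, queues, stacks and priority queues. For priority queues, the cost is also polynomial in the word size. An oracle lower bound shows that batch parallelism alone does not suffice, even for two processes.

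The arguments of a batch are fixed when it is submitted. We assume that $p$ and a maximum batch size are known, and we do not reclaim memory.

## 1 Introduction

Batching is an effective way to update a search index on many cores. The PaB-tree of Men, Gu, Sun and Xu [20] applies a batch to a B⁺-tree with polylogarithmic span and $O(\log_B n)$ I/Os per element, amortized for deletions. Its authors find concurrent indexes about an order of magnitude slower on such workloads. They also point out an advantage of concurrent indexes: the latency of one update does not depend on the size of any batch. They propose combining concurrent point queries with batch updates as a next step.

**Concurrent Atomic Batches.** With a single writer, path copying provides this combination. We consider the general case, in which each of $p$ processes may submit a batch of up to $M$ operations at any time. Batches must be linearizable [15]: each appears to run without interruption at one instant between its invocation and its return. They must also be wait-free [14]: each finishes in a bounded number of its caller's own steps, even if all other processes stop.

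The published solutions that we know of fall into three groups.

- General universal constructions support atomic batches, but those that treat the object as a black box need $\Omega(p)$ steps [16].
- Polylogarithmic wait-free implementations are known for closed objects [8], queues [21], deques [6] and sets over a bounded universe [13]. Their bounds concern individual operations.
- Jiffy [19] is an ordered index with atomic batches. It is lock-free but not wait-free, and a small update may have to complete someone else's large batch.

**Challenges in Making Batches Wait-Free.** Suppose that many slow processes cooperate to compute the next version of the data structure. A fast process cannot wait for them, and it cannot afford to finish their work. It must overtake them, which makes their result stale. Its own request may even be part of their computation already, and must not take effect twice.

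If operations commuted, the slow processes could apply the overtaking operations afterwards. Atomic batches do not commute, even on a plain map. The batches $\{x\gets1,y\gets1\}$ and $\{y\gets2,z\gets2\}$ give different results in the two orders, and neither erases the other. The slow computation therefore has to change its own past, and this repair can be overtaken in turn.

This leads to our question: *can batches of very different sizes run concurrently and atomically, with each paying only a polylogarithmic cost per operation of its own?*

**Approach Overview.** Changing the past is the purpose of the retroactive data structures of Demaine, Iacono and Langerman [9]. We show that a batch-parallel form of retroactivity is sufficient. The construction has two parts.

The first is the *Visit* primitive, by which a process contributes a bounded amount of work to a parallel job. The job need not be finished afterwards. However, the total weight of the visitors who leave it unfinished is a small fraction of the job's size.

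The second is a pipeline of $O(\log pM)$ jobs of geometrically decreasing sizes. Each job prepares the version for one prefix of the future linearization, and smaller jobs hold shorter prefixes. The pipeline obeys one rule: *a request may overtake a job only after working on it and leaving it unfinished.* Overtaking is thus limited, and the next smaller job can repair its effects. Versions are published in pipeline order, so publishing one never invalidates another.

**Results Summary.** Let $L=\lceil\log_2 pM\rceil$. Suppose that the object has a retroactive structure whose batch edits take $d$ parallel rounds, with $\tau$ steps per item in each round (Section 2). Then an atomic batch of $m$ operations takes

$$O\big(m\,L^4\,(d+L)\,(\tau+L^2)\big)$$

worst-case steps, and a snapshot takes $O(1)$ steps (Theorem 3.3). Local computation is included in the count.

Theorem 4.1 applies this to a store with an ordered map and any number of queues, stacks and priority queues. One batch may operate on all of them. The cost per operation is polynomial in $L$, $\log n$ and the B⁺-tree node size, where $n$ is the size of the store. With priority queues it is also polynomial in the word size. A snapshot contains an ordinary B⁺-tree, so searches and range queries keep their sequential I/O bounds under any contention.

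Theorem 4.2 shows that retroactivity cannot be replaced by batch parallelism in a black-box construction. For a certain batch-parallel object with an oracle, a single operation needs $M/2$ steps when just one other process is running a batch.

These are asymptotic results. The exponents are large, memory is not reclaimed, and an operation cannot use the response of another operation in the same batch as an argument.

## 2 Preliminaries

We write $W=pM$ and $L=\lceil\log_2W\rceil$, where $p\ge2$ and $M\ge1$ are known. Logarithms inside asymptotic bounds are at least 1.

**Computational Model.** Processes are asynchronous and may crash. They share memory that supports single-word read, write and compare-and-swap (CAS). A *step* is any local or shared instruction. A word holds a key, a value, a pointer, or a counter of events in the execution. As in the unbounded-space queue of [21], memory is not reused. Each process has its own supply of zeroed memory, from which it reserves an array in one step.

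**Objects and Batches.** An *object* has an initial state and deterministic operations, each defined in every state. A *request* is a list of $m$ operations, $1\le m\le M$, with fixed arguments. It is tagged with its process and a sequence number, and its *weight* is $m$. Executing a request applies its operations consecutively and returns their responses. A *snapshot* returns an immutable representation of the current state.

**Jobs.** A $(K,h,\sigma)$-*job* consists of $h$ layers of $K$ tasks. A task is a deterministic procedure of at most $\sigma$ steps. It reads the job's immutable input and the outputs of earlier layers, writes only to memory that it allocates, and outputs a pointer. If a task is run several times, any one of its outputs can be used. The first task of the last layer outputs the result. Informally, a job is a parallel algorithm with work $Kh\sigma$ and span $h\sigma$.

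**Fact 2.1.** *Let a comparison take $\kappa$ steps. Sorting, prefix sums and compaction on $k$ items are $(k,O(\log k),O(\kappa\log k))$-jobs. If a persistent search tree can be split and concatenated in $\sigma$ steps, then $k$ insertions and deletions of distinct keys form a $(k,O(\log k),O(\sigma+\kappa\log k))$-job.*

For sorting, use merge sort, where each task finds one output item by binary search. Prefix sums use doubling, and compaction uses binary search in the prefix sums. To update a tree, sort the updates. Each task splits out the part of the old tree between two consecutive updated keys and attaches the new entry, if any. The pieces are then concatenated in pairs. This is the usual split-and-join method [3, 7]. Several trees can be updated at once by disjoint ranges of tasks.

With path copying, splitting and concatenation take $O(\kappa\log n)$ steps on a 2-3 tree, also when nodes store constant-size associative summaries. On a B⁺-tree with nodes of size $\Theta(B)$ and one-word keys, they take $O(B\log_Bn)$ steps.

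**Retroactive Structures.** A *timestamp* is a tuple of a fixed number $O(L)$ of words, and timestamps are ordered lexicographically. A *version* is an immutable representation of a *base state* and a *window*, which is a set of operations with distinct timestamps. Its *present state* is obtained by applying the window to the base state in timestamp order.

A $(d,\tau)$-*retroactive structure* provides a version of the initial state with an empty window, and the following procedures.

- *Edit* takes a version and at most $k$ insertions and deletions of timestamped operations. It returns a version with the window changed accordingly.
- *Fold* takes a version and a prefix of its window with at most $k$ operations. It returns a version in which these operations have been applied to the base state and removed from the window.
- *Response* takes a version and an operation in its window. It returns the response that this operation receives when the window is applied.

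Edit and Fold are $(k,d,\tau)$-jobs, with $d$ known in advance, and Response takes $\tau$ steps. Edit may assume that inserted timestamps exceed all folded ones. The bounds are needed only when $k$ and the window size are $O(W)$, and the base state results from a prefix of the operations linearized in the execution.

This definition involves no asynchrony and no failures.

## 3 Wait-Free Algorithms

### 3.1 Primitives

**Boards and Logs.** A *board* is an array of cells. Each cell is either written once by CAS or owned by a single writer. A process can *post* to a cell, or *scan* the board to obtain an immutable copy. A *log* is an append-only sequence that can also be scanned. Appending returns the index of the new item, counted from 0. Both structures follow from known tree techniques [1, 11, 13, 17, 21].

**Fact 3.1.** *A scan takes $O(1)$ steps. It reflects all completed posts or appends, and is at least as recent as every earlier scan. On a board with $K$ cells, posting takes $O(\log K)$ steps, as does finding the $i$-th empty or filled cell of a scan. On a log with at most $N$ items, appending takes $O(\log p\log N)$ steps, as does reading an item of a scan.*

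*Proof.* Use a static balanced binary tree with a leaf for each cell of the board, or for each process in the case of a log. Each internal node is a register that points to an immutable record, with null meaning empty. A scan reads the root.

To *renew* a node, read its register, read its children, build a record that points to what was read, and install it by CAS. After accessing a leaf, a process renews each ancestor twice, from the bottom up. Some CAS on the node succeeds during each renewal. The one that succeeds during the second renewal read the register, and then the children, after the first renewal began. It therefore carries the change upward. Every successful renewal reads the children after the previous success, so records only move forward.

A board record also counts its filled cells, which supports selection. A log leaf holds the items of its process in a persistent search tree. The sequence of an internal log record is that of the previous record, followed by the new items of the left child and then those of the right child. It is stored as a persistent search tree of all pairs (left length, right length) installed so far. One search translates an index between a node and a child, in either direction. ∎

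**The Visit Primitive.** To share a $(K,h,\sigma)$-job, we give each layer a write-once board for its outputs. The job also has a register that holds either its current *phase* or the mark *finished*. A phase consists of a layer number, a scan of that layer's board with $r\ge1$ empty cells, and fresh logs $T_0,\dots,T_g$, where $g=\lceil\log_2p\rceil+1$.

A *call* reads the register and returns if the job is finished. Otherwise it proceeds as follows.

1. For $j=0,\dots,g$, it appends to $T_j$ and obtains an index $t$. It runs the task of empty cell number $t\bmod r$ in the phase's scan and posts the output.
2. It scans the board. If more than $r/2$ cells are empty, the call *fails*.
3. Otherwise it tries to replace the phase by CAS. The next phase uses the new scan. If that scan has no empty cell, the job moves to the next layer, or becomes finished.

Fix an integer $\beta\ge1$ and let $\Phi=h(\lfloor\log_2K\rfloor+1)$. A *visit of weight $m$* makes $\Phi+6h\beta m$ calls and then reports whether the job is finished.

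**Lemma 3.2.** *The visits that report a given job unfinished have total weight at most $K/\beta$. If $K=O(W)$, a visit of weight $m$ takes $O\big(h(L+\beta m)\,L\,(\sigma+L^2)\big)$ steps.*

*Proof.* We first show that at most $3r$ calls fail in a phase with $r$ empty cells. Consider the moment at which the $u$-th failing call scans the board. Fewer than $r/2$ of the phase's $r$ tasks have a completed post at this moment. Let $n_j$ be the length of $T_j$.

A call that does not fail returns only after the phase has ended. Hence each process has at most one call in this phase besides the $u$ failing ones, and $n_0\le u+p$.

A call with an item in $T_{j+1}$ has posted the task given by its index in $T_j$. That index therefore lies in one of fewer than $r/2$ residue classes modulo $r$. Indices are distinct, so

$$n_{j+1}\le\lceil n_j/r\rceil\cdot r/2\le(n_j+r)/2 .$$

It follows that $u\le n_g\le r+(u+p)/(2p)$. Thus $u\le2r+1\le3r$.

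Within a layer, $r$ at least halves from one phase to the next. So the job has at most $\Phi$ phases and at most $6hK$ failing calls. Consider a visit that reports the job unfinished. Its calls that do not fail belong to distinct phases, so at least $6h\beta m$ of its calls fail. Summing over all such visits gives the weight bound.

Each log has at most $3r+p=O(W)$ items. By Fact 3.1, a call takes $O(L(\sigma+L^2))$ steps. ∎

### 3.2 Pipeline Structure

Set $J=L+1$ and $\beta=8(J+2)$. The pipeline has *stations* $0,\dots,J$. The job at station $c$ has $2^c$ tasks per layer. Every job has a log of requests, called its *bag*. There is also an *announcement board*, on which each process posts its latest request.

**Labels and Placements.** A *label* is a vector $(x_J,\dots,x_0)$ of nonnegative integers, and labels are ordered lexicographically. Let $e_c$ be the unit vector for coordinate $c$. Each label is allocated once, together with a register `result`.

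A *placement* $(a,\ell)$ proposes that request $a$ take effect at label $\ell$. Its weight is that of $a$. A request may have many placements, and only the earliest one counts. Formally, the *history* of a set $X$ of placements contains each request placed in $X$ once. The $i$-th operation of request $a$ has the timestamp

$$(\text{least label of }a\text{ in }X,\ \text{process of }a,\ \text{sequence number of }a,\ i).$$

An *image* of $X$ has three parts:

- a version whose window is a suffix of the history of $X$, and whose base state results from the rest of that history;
- a 2-3 tree that lists the window in timestamp order;
- a 2-3 tree `Last` that maps each process to its latest request in $X$ and the least label of that request.

A job takes an image of some set $X$ and an *input* list $\Delta$ of placements. It outputs an image of $X\cup\Delta$.

**Configurations.** One shared register $C$ points to an immutable *configuration*. It contains a *published* image $V$ with a label $\ell_{-1}$. For each station $c$, it contains a job $Z_c$, a label $\ell_c$, a *backlog* list $Q_c$ of placements, and the number of items already taken from the bag of $Z_c$.

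Initially $\ell_{-1}=0$ and $\ell_c=e_c$. The image $V$ and the starting images of all jobs are images of the empty set, and all lists are empty.

**Shifts.** When $Z_0,\dots,Z_s$ are finished, a *shift of height $s$* forms a new configuration as follows.

1. Publish the output of $Z_0$.
2. Set $\ell'_c=\ell_{c+1}$ for $-1\le c<s$, and set $\ell'_s=\ell_s+e_s$.
3. For $0\le c\le s$, take all items not yet taken from the bag of $Z_{c+1}$. If $c=J$, take a scan of the announcement board instead. Let $N_c$ be the list of placements of these requests at label $\ell'_c$.
4. For $0\le c\le s$, create a new job at station $c$ with an empty bag and an empty backlog. With $c^+=\min(c+1,s)$, it starts from the output of $Z_{c^+}$ and has input $Q_{c^+}N_0\cdots N_c$.
5. For $c>s$, keep $Z_c$ and $\ell_c$, and append $N_0\cdots N_s$ to $Q_c$.

Each $N_c$ is stored implicitly as a label, a scan and a range of indices. Inputs and backlogs are persistent 2-3 trees of nonempty segments of this kind, with item counts. A shift therefore does not touch individual requests.

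### 3.3 Batch Execution

Algorithm 1 gives the protocol. A request makes $J+2$ sweeps from the largest job to the smallest. It enters the bag of every job that it leaves unfinished.

**Algorithm 1: Atomic batches and snapshots.**

```
Execute(a):                               // a has weight m
  post a on the announcement board
  repeat J+2 times: Sweep(a)
  ℓ ← the caller's label in Current().V.Last
  return Response for each operation of a, on the image in ℓ.result

Sweep(a):
  for c ← J down to 0:
    Refresh()
    Γ ← Current()
    if c < J and Γ.Z[c+1] ≠ Y[c+1]: return
    Y[c] ← Γ.Z[c]
    if Visit(Y[c], m) reports unfinished: append a to the bag of Y[c]
  Refresh(); Refresh()

Refresh():
  Γ ← Current();  s ← −1
  while s < J and Γ.Z[s+1] is finished: s ← s+1
  Γ' ← the shift of Γ of height s, or a fresh copy of Γ if s = −1
  CAS(C, Γ, Γ')                           // bags are scanned after the loop

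Current():
  Γ ← C;  Γ.ℓ[−1].result ← Γ.V;  return Γ

Snapshot():
  read C and return the version in its published image
```

**Computing an Image.** Consider a job at station $c$ with input $\Delta$. Let $\ell^*$ be the published label in the configuration that installs it. The job does the following.

1. It sorts $\Delta$ and keeps the least label of each request.
2. It compares each request $a$ with the request $b$ stored for the same process in `Last`.
   - If $a$ is older than $b$, it discards $a$.
   - If $a=b$ and the new label is smaller, it deletes the operations of $a$ and reinserts them with the new label. If the new label is not smaller, it discards $a$.
   - If $a$ is newer than $b$, or there is no $b$, it inserts the operations of $a$.
3. It applies these changes with one Edit, and updates `Last` and the window tree.
4. Among the window operations with label at most $\ell^*$, it folds the earliest $2^c$, or all of them if there are fewer. It removes them from the window tree.

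### 3.4 Theoretical Analysis

**Theorem 3.3.** *In the model of Section 2, let an object have a $(d,\tau)$-retroactive structure. Algorithm 1 is a deterministic, wait-free, linearizable implementation of atomic batches and snapshots for this object. A batch of $m\le M$ operations takes $O(mL^4(d+L)(\tau+L^2))$ steps in the worst case. A snapshot takes $O(1)$ steps.*

We prove four lemmas, which concern order, progress, job sizes and images. Fix a finite execution. Only shifts whose CAS succeeds are said to occur, or to create jobs and placements. The first three lemmas do not depend on what the tasks compute, so we may use them to show that the jobs are well defined.

**Lemma 3.4 (Order).** *The following always hold.*

1. *We have $\ell_{-1}<\ell_0<\dots<\ell_J$, and no $\ell_c$ decreases over time.*
2. *The label of every placement is at most $\ell_{-1}$ or equals some $\ell_c$. The placements created by a shift have labels above the label that it publishes.*
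3. *The set that $Z_c$ is to represent consists of the placements with label at most $\ell_c$ created up to and including its installation. The backlog $Q_c$ lists those created since.*
4. *The set that $V$ is to represent consists of all placements with label at most $\ell_{-1}$.*

*Proof.* We maintain a stronger form of (1): for every $c\ge0$, the coordinates $J,\dots,c$ of $\ell_c$ form a larger vector than those of $\ell_{c-1}$. This holds initially. After a shift of height $s$, it holds for $c<s$ by the old statement for $c+1$. It holds for $c=s$ because $\ell'_s=\ell'_{s-1}+e_s$. It holds for $c=s+1$ because $\ell'_s$ and $\ell_s$ agree above coordinate $s$. Higher stations are unchanged. Parts (1) and (2) follow.

By the old part (3), the output of $Z_{c^+}$ and the list $Q_{c^+}$ together cover exactly the old placements with label at most $\ell_{c^+}$. For $c<s$, this label is $\ell'_c$. For $c=s$, part (2) shows that no old placement has a label in $(\ell_s,\ell'_s]$. The new placements with label at most $\ell'_c$ are $N_0,\dots,N_c$. For $c>s$, all new labels are below $\ell_c$. This proves (3).

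Every shift replaces $Z_0$, so $Q_0$ is always empty. Together with (2) and (3), this gives (4). ∎

The next two lemmas use the following property of Refresh.

**Fact 3.5.** *Some CAS on $C$ succeeds during every complete Refresh. If a Refresh begins at time $t$, then every successful CAS after its end belongs to a Refresh that read $C$ after $t$.*

The first statement holds because a CAS fails only if $C$ has changed. The second follows because $C$ never repeats a value.

A shift that replaces station $c+1$ also replaces station $c$. Hence a job at station $c<J$ has the same job directly above it for as long as it is installed. We call that job its *parent*. By the test in Sweep, each $Y_c$ is a child of $Y_{c+1}$.

The *position* of a request is the least $c\ge-1$ such that the request has a placement with label at most $\ell_c$. It is $J+1$ if the request has no placement. Positions never increase. A request at position $-1$ is *committed*.

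**Lemma 3.6 (Progress).** *Each complete sweep of an uncommitted request lowers its position. Hence a request is committed after $J+2$ sweeps.*

*Proof.* Let the sweep of $a$ handle the jobs $Y_J,\dots,Y_b$. Let $t_c$ be the time at which it completes the visit to $Y_c$ and the append, if there is one. Let $t_{J+1}$ be its start time.

Let $u$ be the lowest of these stations such that $Y_u$ is unfinished at time $t_u$. If there is none, let $u=J+1$. At time $t_u$, the request $a$ is in the bag of $Y_u$, or on the announcement board if $u=J+1$. Since $2^0/\beta<1$, Lemma 3.2 shows that every visit at station 0 reports its job finished. So $u\ge1$.

Some shift removes $Y_b$ during the sweep. If the sweep returns early, it has observed this. Otherwise $b=0$. By Fact 3.5, the last two Refreshes contain a successful Refresh that reads $C$ after $t_0$, and it removes $Y_0$ if $Y_0$ is still present.

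We claim that the shift that removes $Y_b$ has height at least $u-1$, and that it scans the bag of $Y_u$, or the announcement board, after $t_u$.

- Suppose that $b=u$. The height is at least $u$. The shift saw $Y_u$ finished, which is possible only after $t_u$, and it scanned the bag afterwards.
- Suppose that $b<u$. After $t_{b+1}$, the sweep completed a Refresh and then found $Y_b$ installed. By Fact 3.5, the shift read $C$ after $t_{b+1}\ge t_u$. The configuration that it read contains $Y_b$, and hence all ancestors of $Y_b$. The jobs $Y_{b+1},\dots,Y_{u-1}$ were finished by then. Its loop reached station $b$, so it also reached station $u-1$.

This proves the claim. Thus either this shift or an earlier one put $a$ into its list $N_{u-1}$, and the position of $a$ is now at most $u-1$. If the position was at least $u$ when the sweep began, it has dropped. If it was in $[0,u-1]$, it has also dropped, because a shift of height $s$ lowers every position in $[0,s]$. ∎

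The next lemma controls delayed processes. We must rule out that many of them resume one at a time and flood the small stations.

**Lemma 3.7 (Size).** *The backlog $Q_c$ has weight at most $(J+1)2^{c+1}/\beta$. The input of a job at station $c$ has weight at most $2^c$. Weights are counted with multiplicity.*

*Proof.* Suppose that a sweep's visit reports $Y_{j+1}$ finished, and that the sweep goes on to visit $Y_j$. Between the two visits, it completed a Refresh and then found $Y_j$ installed. By Fact 3.5, any shift that removes $Y_j$ sees $Y_{j+1}$ finished, and so removes it as well. Therefore $Y_j$ is the last child that $Y_{j+1}$ has in the execution.

Now fix a job $Z$ at station $c$. Its backlog consists of items from the bags of $Z$ and its descendants, and each item is taken at most once. A sweep that appends to one of these bags has visited $Z$. Consider the first job, from $Z$ downward, that this sweep reports unfinished. By the previous paragraph, that job lies on the path formed by $Z$, its last child, the last child of that child, and so on.

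This path has at most one job per station. By Lemma 3.2, the sweeps in question have total weight at most

$$\sum_{j\le c}2^j/\beta<2^{c+1}/\beta .$$

Each sweep appends at most $J+1$ times, which gives the bound on $Q_c$.

The input of a job at station $c$ consists of a backlog from station $c$ or $c+1$, and the lists $N_0,\dots,N_c$. For $j<J$, Lemma 3.2 bounds the weight of $N_j$ by $2^{j+1}/\beta$. Apart from $N_J$, the total is therefore at most

$$(J+1)2^{c+2}/\beta+2^{c+2}/\beta=2^{c-1}.$$

The list $N_J$ occurs only when $c=J$, and it has weight at most $W\le2^{J-1}$. ∎

**Lemma 3.8 (Images).** *Every job outputs an image of the set specified in Lemma 3.4. Its window has at most $W$ operations, and all its folded operations have labels at most the job's $\ell^*$. The job at station $c$ is a $(2^c,O(d+L),O(\tau+L^2))$-job.*

*Proof.* We use induction on the order of installation. The claim is clear for the initial jobs. Let a later job start from an image of $X$. Suppose that this image was produced by a job installed at time $t$, with published label $\ell^\circ$.

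Every placement in $\Delta$ was created after $t$, so its label exceeds $\ell^\circ$. Hence all inserted timestamps exceed all folded ones. A request whose least label decreases had a label above $\ell^\circ$, so its operations are still in the window and can be deleted.

Next, suppose that $a$ is discarded because it is older than the request $b$ in `Last`. By Lemma 3.6, $a$ was committed before $b$ was invoked, and hence before $t$. So $X$ contains a placement of $a$ with label at most $\ell^\circ$, and the new placement does not change the history. The other cases follow directly from the definition of a history. Thus Edit yields an image of $X\cup\Delta$.

Folding preserves this, and all folded labels are at most $\ell^*$ because $\ell^\circ\le\ell^*$. By Lemma 3.4, the history up to $\ell^*$ is the published one and never changes. So the base state results from a prefix of the published history.

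The edit adds at most $2^c$ operations to the window, by Lemma 3.7. If $2^c$ operations are folded, the window has not grown. Otherwise, every remaining operation belongs to a request that was uncommitted when the job was installed. Each process has at most one such request, by Lemma 3.6. In both cases at most $W$ operations remain. All intermediate windows and edits have size $O(W)$.

It remains to bound the cost. A task fetches one placement of $\Delta$ in $O(L^2)$ steps by Fact 3.1. Requests are expanded into operations by a prefix sum of their weights and a binary search. The rest of the job is one Edit, one Fold, and a constant number of applications of Fact 2.1 to $O(2^c)$ items and trees of size $O(W)$. Comparisons take $O(L)$ steps. Grouping a constant number of tasks into one gives the stated parameters. ∎

*Proof of Theorem 3.3.* Linearize a request at the shift that commits it. Order the requests committed by the same shift by timestamp. This shift occurs after the request is invoked and, by Lemma 3.6, before it returns. Linearize a snapshot at its read of $C$.

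By Lemma 3.4, a shift adds to the published set only placements with the newly published label. So it extends the published history at the end, by exactly the requests that it commits. The operations of each request are consecutive. The published history is therefore always the linearization so far, and snapshots are correct by Lemma 3.8.

After its sweeps, a process finds in `Last` the label $\ell$ at which its request was committed. The register $\ell$.`result` holds the image published with $\ell$. Indeed, either the process has just written it, or the Refresh that replaced this image wrote it before its CAS. The job that produced this image had $\ell^*<\ell$, so the request is still in its window. Hence Response returns the correct values.

By Lemma 3.7, all lists have $O(W)$ segments. A Refresh makes $O(L)$ concatenations and takes $O(L^2)$ steps. A request makes $O(L^2)$ Refreshes and $O(L^2)$ visits. By Lemmas 3.2 and 3.8, each visit takes $O(mL^2(d+L)(\tau+L^2))$ steps. The responses take a further $O(m\tau)$ steps. Summing gives the bound. ∎

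## 4 Applications and Limits

We consider a *store* that consists of one ordered map and any number of queues, stacks and priority queues, each named by one word.

A map operation $\mathrm{Apply}(x,f)$ returns the value $y$ of key $x$ and replaces it by $f(y)$. Absent keys have the value $\bot$. The functions $f$ come from a family that contains the identity and all constants, and is closed under composition. They have $O(1)$-word descriptions and can be evaluated and composed in $O(1)$ steps. This covers insert, delete, find, swap and fetch-and-add.

The other containers have the operations *put* and *take*. A take returns $\bot$ if the container is empty. In a priority queue it removes the minimum, with ties broken in order of insertion.

Let $n$ bound the number of elements in the store after any linearized operation, and let $\lambda=L+\log n$.

**Theorem 4.1.** *In the model of Section 2, the store has a deterministic wait-free implementation in which an atomic batch may mix operations on any of its containers. Without priority queues, a batch of $m$ operations takes*

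$$O\big(mL^5(L\lambda+B\log_B(n+W))\big)$$

*steps. With priority queues and $w$-bit words, it takes*

$$O\big(mL^6w\,(L^2\lambda^2w+B\log_B(n+W))\big)$$

*steps. A snapshot takes $O(1)$ steps and contains a B⁺-tree of the map with nodes of size $\Theta(B)$. On a snapshot, a search takes $O(\log_Bn)$ I/Os, and reporting a range of $k$ entries takes $O(\log_Bn+k/B)$ I/Os.*

We give a retroactive structure for each kind of container. A version of the store is a tuple of their versions. An edit or a fold is partitioned by kind, and the parts are run one after another. Theorem 4.1 then follows from Theorem 3.3 and the values of $d$ and $\tau$ below.

### 4.1 Ordered Maps

Keep the window in a 2-3 tree ordered by (key, timestamp). For each key of the base state, add a constant function at time $-\infty$. Each node stores the composition of the functions below it. The value of a key just before any timestamp is a composition over a range, applied to $\bot$. This gives Response in $O(L\lambda)$ steps. A separate B⁺-tree stores the present map.

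Edit updates the 2-3 tree, computes the present value of each distinct key touched, and writes these values to the B⁺-tree. Fold treats each key separately. It replaces the key's base entry and folded entries by one base entry, or by none if the resulting value is $\bot$. By Fact 2.1,

$$d=O(L),\qquad\tau=O(L\lambda+B\log_B(n+W)).$$

The B⁺-tree is used only through its batch update. Any other persistent index on the map can replace it, provided that its batch update is a job. The layers and task time of that job are added to $d$ and $\tau$.

### 4.2 Queues and Stacks

We use partial sums, as in the sequential structures of [9]. Keep the operations in a 2-3 tree ordered by (name, timestamp), counting a put as $+1$ and a take as $-1$. Each node stores its number of puts, its sum, and its maximum suffix sum, where the empty suffix is allowed. The base state is represented by the folded puts whose elements it still contains.

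Consider the operations on one container before a given take. Its size changes by $q\mapsto q+1$ or $q\mapsto\max(q-1,0)$. So the size $q$ just before the take is the maximum suffix sum of these operations. If $q=0$, the response is $\bot$.

Otherwise, a queue returns the element of the $q$-th latest put. A stack returns the element of the put that starts the shortest suffix with sum 1, because the rest of that suffix is a balanced sequence of puts and takes. Both puts can be found in $O(L\lambda)$ steps.

Edit is a batch update of the tree. Fold deletes each folded take together with the put whose element it returns, if any. The remaining folded puts form the new base state, in the correct order. Thus $d=O(L)$ and $\tau=O(L\lambda)$.

### 4.3 Priority Queues

We give a worst-case, batch-parallel form of the hierarchical checkpointing of Demaine, Kaler, Liu, Sidford and Yedidia [10]. Elements are compared by (priority, timestamp), and the base state is again represented by old puts.

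Store the operations in a binary trie on the bits of (name, timestamp). It has depth $D=O(Lw)$ and needs no rebalancing. Let $I$ be a node within the subtrie of one name, and run its operations on an empty queue. Let $\delta_I$ be the number of takes, $R_I$ the set of elements removed, and $S_I$ the set of elements that remain.

**Composition.** *If $I$ is instead run on a queue $Q$, it removes the $\delta_I$ smallest elements of $Q\cup R_I$, or all of them if there are fewer.*

To prove this, fix a threshold $\theta$ and call an element *small* if it is at most $\theta$. Let $q$, $r$ and $s$ count the small elements of $Q$, $R_I$ and $S_I$. In the run from the empty queue, exactly $\delta_I-r$ takes find no small element. The run from $Q$ starts with $q$ more small elements. While this surplus is positive, it drops by one exactly at those takes. So the run from $Q$ removes $\min(\delta_I,q+r)$ small elements. This holds for every $\theta$, which proves the claim. It also shows that the number of small elements changes by

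$$q\mapsto s+\max(0,\,q+r-\delta_I).\tag{1}$$

Let $I$ have children $I_1,I_2$. Let $U_I=S_{I_1}\cup R_{I_2}$, and let $A_I$ consist of the elements of rank at most $\delta_{I_2}$ in $U_I$. Then

$$R_I=R_{I_1}\cup A_I,\qquad S_I=S_{I_2}\cup(U_I\setminus A_I).\tag{2}$$

Each nonempty node stores $\delta_I$, and stores $R_I$, $S_I$ and $U_I$ in 2-3 trees with subtree sizes.

**Edit.** Suppose that one queue equals another plus at most one extra element. This remains true after the same operation is applied to both. Hence $k_I$ edits below $I$ change at most $k_I$ elements of $S_I$. They change at most $2k_I$ elements of $R_I$, since $R_I$ consists of the elements put in $I$ that are not in $S_I$.

Process the trie level by level from the bottom, copying the affected nodes. Each such node obtains the changes of $U_I$, at most $2k_I$ of them, from its children, and updates $U_I$. The rank of an unchanged element moves by at most $2k_I$, and $\delta_{I_2}$ moves by at most $k_I$. So an unchanged element can enter or leave $A_I$ only if its new rank is within $3k_I$ of the new $\delta_{I_2}$.

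These elements and the children's changes form $O(k_I)$ candidates. Test each candidate against (2), keep the actual changes, and apply them to $R_I$ and $S_I$. For an edit of size $k$, the values $k_I$ on one level sum to at most $k$. By Fact 2.1, a level takes $O(L)$ layers of $O(k)$ tasks, each of $O(D+L\lambda)$ steps.

**Response and Fold.** The operations on a priority queue before a given take are covered by at most $D$ trie nodes. For a threshold $\theta$, applying (1) to these nodes in order counts the small elements present. This takes $O(D)$ rank queries.

The response is the least element $\theta$ with a positive count, or $\bot$ if there is none. Every element belongs to the tree $R$ or the tree $S$ at the root for this name. Descending both trees finds the response with $O(\lambda)$ thresholds, in $O(DL\lambda^2)$ steps.

Fold computes responses and deletes operations as in Section 4.2. Altogether, $d=O(L^2w)$ and $\tau=O(L^2\lambda^2w)$. This completes the proof of Theorem 4.1. ∎

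### 4.4 Batch Parallelism Alone Does Not Suffice

Let $H(x,i)\in\{0,1\}$ be an oracle, where $x$ ranges over an infinite set of opaque keys. One evaluation is one step. Consider an object with state $(x,z)$ and two operations.

- $\mathrm{Add}(i)$ adds $H(x,i)$ to $z$ and returns nothing.
- $\mathrm{Reset}(x')$ returns $z$ and sets the state to $(x',0)$.

Segmented prefix sums evaluate any list of $k$ operations with $O(k)$ work and $O(\log k)$ span.

**Theorem 4.2.** *Consider a deterministic, wait-free, linearizable implementation of this object for two processes that supports atomic batches of size up to $M$ and is correct for every oracle. Then some batch with a single operation takes at least $M/2$ steps.*

*Proof.* Let $H$ be identically 1. In round $r=1,2,\dots$, the first process runs $\mathrm{Reset}(x_r)$ alone to completion. The second process then takes one step of the batch $\mathrm{Add}(1),\dots,\mathrm{Add}(M)$, which it invokes after the first Reset. Choose $x_r$ so that it occurs in no earlier oracle call, and not in an oracle call that the second process is about to make.

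By wait-freedom, the batch eventually finishes. By atomicity, some $\mathrm{Reset}(x_{r+1})$ with $r\ge1$ returns $M$. Up to this return, only $\mathrm{Reset}(x_r)$ and $\mathrm{Reset}(x_{r+1})$ have evaluated $H(x_r,\cdot)$.

If both take fewer than $M/2$ steps, then some $H(x_r,i)$ with $1\le i\le M$ has not been evaluated. Change that value to 0. The execution up to the return is unchanged, but the only legal responses are now $0$ and $M-1$. This is a contradiction. ∎

## 5 Related Work

**Universal Constructions.** Herlihy [14] showed that every sequential object has a wait-free implementation from CAS. Constructions designed for large objects still have an additive term linear in $p$ [12]. Jayanti [16] proved that $\Omega(p)$ local time is necessary for constructions that are oblivious to the object's semantics.

The closest predecessor of Theorem 3.3 is the construction of Chandra, Jayanti and Tan [8]. It achieves polylogarithmic time for closed objects, in which any two operations combine into one operation. Updates of distinct keys do not combine into an operation of constant size, which is why our construction distributes the work among the callers.

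**Concurrent Containers and Search Indexes.** Propagation through a tree by repeated CAS goes back to Afek, Dauber and Touitou [1] and to Jayanti's $f$-arrays [17]. It underlies polylogarithmic fetch-and-increment [11], the queue of Naderibeni and Ruppert [21], the deque of Asbell and Ruppert [6], and the augmented trie of Fatourou and Ruppert [13]. Our log is a simplified form of the ordering tree of [21], and our board is essentially the trie of [13]. For individual operations, these specialized structures have much smaller exponents than ours. Wrench et al. [23] give concurrent balanced augmented trees. Jiffy [19] supports atomic batch updates and snapshots, and guarantees only system-wide progress for updates.

**Batch-Parallel Structures.** Parallel search trees [3, 7, 20] process one batch at a time. Implicit batching [2] and parallel combining [4] give such structures a concurrent interface, but callers wait for the batch to complete.

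Running a parallel program on processors that may fail is the subject of the Write-All problem of Kanellakis and Shvartsman [18], and of later work such as the to-do trees of Alistarh et al. [5]. The Visit primitive follows this line. Its guarantee is of a different kind: each participant leaves after a bounded number of steps, and we bound the weight of those who leave early. Letting a background copy catch up with missed updates is the idea of global rebuilding [22].

**Retroactivity.** Retroactive structures were introduced for the sequential setting in [9]. The composition rule in Section 4.3 is due to [10]. Our interface adds persistence, parallel edits and folding.

## 6 Conclusion

We have shown that a persistent, worst-case, batch-parallel retroactive structure yields wait-free atomic batches, with an overhead that is polylogarithmic in the number of processes and the maximum batch size. The pipeline deals with asynchrony and crashes once for all objects, and what remains for each object is a problem in parallel algorithms. Natural further questions are how to reduce the exponents, how to reclaim memory within the same worst-case bounds, and which dependencies between the operations of a batch can be supported.
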